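\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Local Convergence for Mildly Over-Parameterized Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an over-parameterized two-layer network can recover the neurons of the teacher network that generated the data. Zhou, Ge and Jin (2021) proved a local form of this statement for Gaussian input and absolute value activation: below a loss threshold that is polynomial in the parameters of the teacher, gradient descent drives the loss to zero at a rate that does not depend on the width of the student. Their proof combines several separate estimates on the geometry of low-loss networks. In this paper we give a short, self-contained proof of the full theorem. We replace these estimates by one lemma, which follows from the pigeonhole principle applied to the tensor expansion of the loss, and we use it at two different degrees. The argument also gives a \L{}ojasiewicz exponent smaller than one, so the weights themselves converge.
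\end{abstract}

\section{Introduction}

The teacher-student setting is a basic model for how neural networks learn features. Labels are produced by a two-layer teacher with $r$ neurons, and a student with $m\ge r$ neurons is trained to fit them. When $m>r$, even the last phase of training is hard to analyze. Several student neurons can share one teacher neuron, so the global minima are not isolated and the loss is not locally strongly convex.

\citet{zhou2021local} showed that gradient descent nevertheless converges from every point of small loss. Their idea is simple: moving each student neuron toward a multiple of its nearest teacher neuron should decrease the loss. The verification is long. It uses a test function supported on a thin slab, a second test function made of Hermite polynomials, a decomposition of the residual into two parts, and a lower bound on the least eigenvalue of a $dr\times dr$ matrix. A smoothness inequality with a nonstandard $3/2$-power term then handles the step size. This leads to the following question:

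\begin{center}
\textit{Is there one property of low-loss networks that explains local convergence?}
\end{center}

We show that there is. Weight each student neuron by a high power of its correlation with the nearest teacher neuron. Then, for a suitable power, the weighted sum of each group of students is close to its teacher (Lemma~\ref{lem:average}). From this fact we derive the theorem of \citet{zhou2021local}.

\begin{theorem}[Informal]\label{thm:informal}
Suppose the $r$ teacher neurons have norms of constant order and pairwise angles at least $\Delta$. From any student of any width whose loss is below $\mathrm{poly}(\Delta/r)$, gradient descent reaches loss $\epsilon$ in $O(r^2/\epsilon)$ steps. Each student neuron converges to a multiple, possibly zero, of a teacher neuron.
\end{theorem}

The proof needs no slab integrals, no residual decomposition and no eigenvalue bound, and it uses ordinary smoothness. Apart from textbook facts, the only result we quote is the classical formula~\eqref{eq:kernel} for the expected product of the absolute values of two correlated Gaussians.

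\subsection{Related Work}

\paragraph{Local convergence with over-parameterization}
The closest work is \citet{zhou2021local}, and we keep its outer structure: a descent direction gives a gradient lower bound, which gives convergence. The form of the direction, the notion of an average neuron, and the observation that a one-sided bound on the residual suffices all come from that paper. So does the use of a logarithmic degree to decouple the teacher neurons. What is new here is the weighted average neuron, its pigeonhole proof, and its use both to bound the residual and to define the direction.

\citet{zhou2024how} extended the analysis to signed output weights, using weight decay and dual certificates in addition to test functions and a residual decomposition. They find a student near each teacher using high-degree Hermite components, which is the closest precedent for our Lemma~\ref{lem:average}. For a single ReLU teacher neuron, \citet{xu2023over} obtained a tight $T^{-3}$ rate with width-dependent constants. We borrow their observation that a short descent direction improves the \L{}ojasiewicz exponent and so bounds the length of the trajectory.

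\paragraph{Tensor expansion of the loss}
\citet{ge2018learning} wrote the Gaussian population loss as a weighted sum of tensor decomposition losses, and \citet{li2020learning} used this expansion for the parameterization considered here. Contracting a tensor against one vector in all modes but one is a step of the tensor power method \citep[see][]{anandkumar2014tensor}. We use that step only in the analysis.

\paragraph{Landscape analysis}
Without over-parameterization the loss is locally strongly convex under suitable assumptions \citep{zhong2017recovery}. With it, both local convexity and the Polyak--\L{}ojasiewicz condition can fail \citep{safran2021effects}. Regularized objectives were studied under non-degeneracy conditions by \citet{chizat2022sparse} and \citet{akiyama2021learnability}. When the teacher neurons lie in a plane, \citet{zimmermann2026removing} rule out spurious local minima with nonnegative output weights at every loss level.

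\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:overview} explains the argument and states the four lemmas it uses, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:grad}--\ref{app:conv} contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Teacher/student setting}
We use the model and the assumptions of \citet{zhou2021local}. All expectations are over $x\sim N(0,I_d)$.

\begin{definition}[Teacher-student setup]
For teacher neurons $w_1^*,\dots,w_r^*\in\R^d$ and student neurons $W=(w_1,\dots,w_m)$, the residual and the loss are
\[
R(x)=\sum_{j=1}^m\norm{w_j}|w_j^\top x|-\sum_{i=1}^r|w_i^{*\top}x|,
\qquad L(W)=\frac12\,\E[R(x)^2].
\]
\end{definition}

\paragraph{Assumptions}
Write $\bar w=w/\norm{w}$, and let $\angle(w,w')=\arccos|\bar w^\top\bar w'|$ be the angle between the lines through $w$ and $w'$. The following hold throughout.

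\begin{assumption}[Separation]\label{as:sep}
For some $\Delta\in(0,\pi/2]$, we have $\angle(w_i^*,w_l^*)\ge\Delta$ whenever $i\ne l$.
\end{assumption}

\begin{assumption}[Bounded norms]\label{as:norm}
Each teacher neuron satisfies $0<w_{\min}\le\norm{w_i^*}\le w_{\max}$.
\end{assumption}

\paragraph{Notations}
We describe each neuron by a mass and a direction:
\[
a_i=\norm{w_i^*},\quad u_i=\bar w_i^*,\qquad p_j=\norm{w_j}^2,\quad v_j=\bar w_j .
\]
Sums involving $v_j$ run over the nonzero student neurons. We put $B=rw_{\max}$ and $\rho=\sqrt{2L(W)}$, so that $\rho$ is the $L^2$ norm of $R$. The notation $O(\cdot)$ hides only absolute constants. Our loss threshold is
\begin{equation}\label{eq:threshold}
\epsilon_0=c\,\frac{\Delta^{18}w_{\min}^4}{r^{26}w_{\max}^2},
\end{equation}
where $c>0$ is a sufficiently small absolute constant. In particular, $L(W)\le\epsilon_0$ implies $\rho\le B/3$.

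\paragraph{Basic identities}
Since $\sqrt{2/\pi}\,(\sum_jp_j-\sum_ia_i)=\E[R]\le\rho$, the total student mass satisfies
\begin{equation}\label{eq:mass}
\norm{W}_F^2=\sum_jp_j\le\sum_ia_i+2\rho\le B+2\rho .
\end{equation}
The map $w\mapsto\norm{w}|w^\top x|$ is locally Lipschitz with constant proportional to $\norm{x}$, and at each fixed $w$ it is differentiable for almost every $x$. By dominated convergence $L$ is differentiable, with $\nabla_{w_j}L=0$ if $w_j=0$, and otherwise
\begin{equation}\label{eq:grad}
\nabla_{w_j}L(W)=\norm{w_j}(I+v_jv_j^\top)G_j,\qquad G_j=\E[R(x)\sgn(v_j^\top x)\,x].
\end{equation}
Finally, for unit vectors $u,v$,
\begin{equation}\label{eq:kernel}
\E\big[|u^\top x|\,|v^\top x|\big]=\kappa(u^\top v),\qquad
\kappa(s)=\frac2\pi\Big(\sqrt{1-s^2}+s\arcsin s\Big).
\end{equation}
This is the arc-cosine kernel formula of \citet{cho2009kernel}, applied to $|z|=\max(z,0)+\max(-z,0)$.

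\section{Main Results}\label{sec:main}

\subsection{Gradient Lower Bound}
The first result is an inequality of \L{}ojasiewicz type that holds at every point of small loss.

\begin{theorem}[Gradient Lower Bound]\label{thm:grad}
Under Assumptions~\ref{as:sep} and~\ref{as:norm}, every $W$ with $L(W)\le\epsilon_0$ satisfies
\[
\norm{\nabla L(W)}_F\ \ge\ \frac{\epsilon_0^{1/8}L(W)^{7/8}}{\sqrt{rw_{\min}}}\ \ge\ \frac{L(W)}{\sqrt{rw_{\min}}}.
\]
\end{theorem}

This contains Theorem~3 of \citet{zhou2021local}, whose lower bound is of order $L(W)/\sqrt{rw_{\max}}$.

\subsection{Local Convergence}
The next result makes Theorem~\ref{thm:informal} precise.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{as:sep} and~\ref{as:norm}. Let $L(W^{(0)})\le\epsilon_0$, let $0<\eta\le\eta_0=1/(Crw_{\max})$, and let
\[
W^{(t+1)}=W^{(t)}-\eta\nabla L(W^{(t)}).
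\]
Then for every $\epsilon>0$ we have $L(W^{(T)})\le\epsilon$ as soon as $T\ge 2rw_{\min}/(\epsilon\eta)$. Moreover, $W^{(t)}$ converges to a point of zero loss, at which every nonzero student neuron is parallel to a teacher neuron.
\end{theorem}

The first conclusion gives the main result (Theorem~4) of \citet{zhou2021local}, which has step size $O(1/(rw_{\max}))$ and $T=O(rw_{\max}/(\epsilon\eta))$. As in that paper, none of $\epsilon_0$, $\eta_0$ and $T$ depends on $m$ or $d$. Their proof uses a threshold $O(\Delta^{36}w_{\min}^{80}r^{-162}w_{\max}^{-78})$, and \eqref{eq:threshold} is at least as large up to an absolute constant. The second conclusion is the convergence of the weights described in their informal Theorem~1.

\section{Proof Overview: One Estimate at Two Degrees}\label{sec:overview}

Partition the nonzero student neurons into groups $T_1,\dots,T_r$ by assigning each one to the teacher neuron nearest in angle, with ties broken arbitrarily. Replacing $w_j$ by $-w_j$ changes neither $R$ nor $\norm{\nabla L}_F$. In the proof of Theorem~\ref{thm:grad}, including Lemmas~\ref{lem:descent} and~\ref{lem:average}, we therefore assume
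\[
s_j:=u_i^\top v_j\in[0,1]\qquad\text{for } j\in T_i .
\]

\subsection{Gradient Lower Bound (Theorem~\ref{thm:grad}): A Short Descent Direction}
By Cauchy--Schwarz, it is enough to find a short direction that has a large correlation with the gradient.

\begin{lemma}[Descent Direction]\label{lem:descent}
If $0<L(W)\le\epsilon_0$, there are numbers $q_j\ge0$ such that the vectors $z_j=v_j-q_ju_i$, $j\in T_i$, satisfy
\[
\sum_jp_j\,G_j^\top z_j\ge L(W)
\qquad\text{and}\qquad
\sum_jp_j\norm{z_j}^2\le rw_{\min}\big(L(W)/\epsilon_0\big)^{1/4}.
\]
\end{lemma}

\subsection{Descent Direction (Lemma~\ref{lem:descent}): Bounding the Residual from One Side}
For unit vectors $u,v$ define
\[
g_{u,v}(x)=|u^\top x|-\sgn(v^\top x)\,u^\top x\ \ge 0 .
\]
This function vanishes outside the wedge where $u^\top x$ and $v^\top x$ have different signs. If $\sum_{j\in T_i}p_jq_j=a_i$ for all $i$, the first sum in Lemma~\ref{lem:descent} equals $2L(W)$ plus a nonnegative combination of the terms $\E[R\,g_{u_i,v_j}]$. So we only need a lower bound on $R$.

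The triangle inequality supplies one: merging a group of student neurons into a single neuron can only decrease the output, and so can shrinking them first. If the merged neuron of group $i$ is $w_i^*+e_i$, then $R(x)\ge-\sum_i|e_i^\top x|$. Such a bound is easy to integrate over a wedge.

\begin{lemma}[Wedge Bound]\label{lem:wedge}
For unit vectors $u,v$ with $u^\top v\ge0$ and any $e\in\R^d$,
\[
\E\big[g_{u,v}(x)\,|e^\top x|\big]\le3\norm{e}(1-u^\top v).
\]
\end{lemma}

\subsection{Local Property (Lemma~\ref{lem:average}): Weighted Average Neurons}
It remains to make the errors $e_i$ small, and to concentrate the weights $q_j$ on neurons with $s_j$ close to $1$. One lemma does both.

\begin{lemma}[Weighted Average Neuron]\label{lem:average}
Suppose $0<\rho\le B/3$, and let $K_1=8\Delta^{-2}\log(B/\rho)$, so that $K_1\ge1$. For every real $K\ge K_1$ there is an integer $k\ge K$ such that
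\[
\Big\|\sum_{j\in T_i}p_js_j^{2k-1}v_j-w_i^*\Big\|\le12K^{3/4}\rho\qquad\text{for all } i=1,\dots,r.
\]
\end{lemma}

A low degree gives an accurate average, and we take $K=K_1$ to bound the $e_i$. A high degree gives concentrated weights, and we take a larger $K$ to define $q_j$ proportional to $s_j^{2k}$. The weighted sum of the $1-s_j$ is then $O(rK^{3/4}\rho/K)$. Because $3/4<1$, a large enough $K$ makes the wedge terms cost at most $L(W)$.

\subsection{Local Convergence (Theorem~\ref{thm:main}): Smoothness}
The closed form of the gradient shows that it is Lipschitz, including at points where neurons vanish or coincide.

\begin{lemma}[Smoothness]\label{lem:smooth}
There is an absolute constant $C$ such that $\nabla L$ is $CB$-Lipschitz in Frobenius norm on the ball $\{W:\norm{W}_F\le3\sqrt B\}$.
\end{lemma}

Theorem~\ref{thm:main} then follows from Theorem~\ref{thm:grad} by the usual analysis of gradient descent.

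\section{Conclusion}\label{sec:conclusion}
We derived local convergence for over-parameterized two-layer networks from one estimate on weighted average neurons. The argument uses the nonnegativity of the output weights and the polynomial decay of the Taylor coefficients of the kernel. We have not optimized the threshold~\eqref{eq:threshold} or the exponent $7/8$. A natural question is how far they can be improved while keeping all constants independent of the width.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{absil2005convergence}
P.-A. Absil, R.~Mahony and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem[Akiyama and Suzuki(2021)]{akiyama2021learnability}
S.~Akiyama and T.~Suzuki.
On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting.
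In \emph{ICML}, 2021. arXiv:2106.06251.

\bibitem[Anandkumar et~al.(2014)]{anandkumar2014tensor}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{Journal of Machine Learning Research}, 15:2773--2832, 2014.

\bibitem[Chizat(2022)]{chizat2022sparse}
L.~Chizat.
Sparse optimization on measures with over-parameterized gradient descent.
\emph{Mathematical Programming}, 194:487--532, 2022.

\bibitem[Cho and Saul(2009)]{cho2009kernel}
Y.~Cho and L.~K. Saul.
Kernel methods for deep learning.
In \emph{NIPS}, 2009.

\bibitem[Ge et~al.(2018)]{ge2018learning}
R.~Ge, J.~D. Lee and T.~Ma.
Learning one-hidden-layer neural networks with landscape design.
In \emph{ICLR}, 2018. arXiv:1711.00501.

\bibitem[Li et~al.(2020)]{li2020learning}
Y.~Li, T.~Ma and H.~R. Zhang.
Learning over-parametrized two-layer ReLU neural networks beyond NTK.
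In \emph{COLT}, 2020. arXiv:2007.04596.

\bibitem[Safran et~al.(2021)]{safran2021effects}
I.~Safran, G.~Yehudai and O.~Shamir.
The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks.
In \emph{COLT}, 2021.

\bibitem[Xu and Du(2023)]{xu2023over}
W.~Xu and S.~S. Du.
Over-parameterization exponentially slows down gradient descent for learning a single neuron.
In \emph{COLT}, 2023. arXiv:2302.10034.

\bibitem[Zhong et~al.(2017)]{zhong2017recovery}
K.~Zhong, Z.~Song, P.~Jain, P.~L. Bartlett and I.~S. Dhillon.
Recovery guarantees for one-hidden-layer neural networks.
In \emph{ICML}, 2017.

\bibitem[Zhou and Ge(2024)]{zhou2024how}
M.~Zhou and R.~Ge.
How does gradient descent learn features --- a local analysis for regularized two-layer neural networks.
In \emph{NeurIPS}, 2024. arXiv:2406.01766.

\bibitem[Zhou et~al.(2021)]{zhou2021local}
M.~Zhou, R.~Ge and C.~Jin.
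A local convergence theory for mildly over-parameterized two-layer neural network.
In \emph{COLT}, PMLR 134:4577--4632, 2021. Theorem numbers refer to arXiv:2102.02410.

\bibitem[Zimmermann et~al.(2026)]{zimmermann2026removing}
J.~P. Zimmermann, M.~Grillo, A.~Balakin and G.~Loho.
Removing spurious minima for planar features by skip connections.
arXiv:2610.01728, 2026.

\end{thebibliography}

\appendix

\section{Proof of Gradient Lower Bound (Theorem~\ref{thm:grad})}\label{app:grad}

\begin{proof}
We may assume $L=L(W)>0$. Since $I+v_jv_j^\top\succeq I$, equation~\eqref{eq:grad} gives $\sum_jp_j\norm{G_j}^2\le\norm{\nabla L}_F^2$. By Lemma~\ref{lem:descent} and Cauchy--Schwarz,
\[
L\le\sum_jp_j\,G_j^\top z_j\le\norm{\nabla L}_F\,\sqrt{rw_{\min}}\,(L/\epsilon_0)^{1/8}.\qedhere
\]
\end{proof}

\section{Proof of Descent Direction Lemma (Lemma~\ref{lem:descent})}\label{app:descent}

We first deduce Lemma~\ref{lem:descent} from Lemmas~\ref{lem:wedge} and~\ref{lem:average}, and then prove those two lemmas.

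\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Write $L=L(W)$, and $g_j=g_{u_i,v_j}$ for $j\in T_i$.

\medskip\noindent\textbf{Step 1: the low degree bounds the residual.}
Lemma~\ref{lem:average} with $K=K_1$ gives an integer $k_1\ge 1$ and vectors $e_i$ with
$\sum_{j\in T_i}p_js_j^{2k_1-1}v_j=w_i^*+e_i$ and $\norm{e_i}\le12K_1^{3/4}\rho$. Since $0\le s_j\le1$,
\[
\sum_{j\in T_i}p_j|v_j^\top x|\ \ge\ |(w_i^*+e_i)^\top x|\ \ge\ |w_i^{*\top}x|-|e_i^\top x| .
\]
Summing over $i$ gives $R(x)\ge-\sum_i|e_i^\top x|$. As $g_j\ge0$, Lemma~\ref{lem:wedge} yields
\begin{equation}\label{eq:onesided}
\E[R\,g_j]\ge-36\,rK_1^{3/4}\rho\,(1-s_j).
\end{equation}

\medskip\noindent\textbf{Step 2: the high degree defines the weights.}
Let $K_2=(12^3r^2)^4K_1^3$ and $\gamma=12K_2^{3/4}\rho$. Using $\log^{9/4}y=O(\sqrt y)$ for $y\ge1$, and then \eqref{eq:threshold}, we get
\[
\gamma=O\big(r^6\Delta^{-9/2}\rho\log^{9/4}(B/\rho)\big)
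=O\big(r^6\Delta^{-9/2}\sqrt{B\rho}\big)
=O(c^{1/4})\,w_{\min}(L/\epsilon_0)^{1/4}.
\]
We fix the absolute constant $c$ small enough that
\begin{equation}\label{eq:gamma}
7\gamma\le w_{\min}(L/\epsilon_0)^{1/4}\le w_{\min}.
\end{equation}
Let $k\ge K_2$ be given by Lemma~\ref{lem:average} with $K=K_2$. Taking the inner product with $u_i$ shows that $b_i:=\sum_{j\in T_i}p_js_j^{2k}$ satisfies $|b_i-a_i|\le\gamma$. In particular $b_i\ge a_i/2>0$. For $j\in T_i$ set $q_j=a_is_j^{2k}/b_i$. Then
\begin{equation}\label{eq:q}
\sum_{j\in T_i}p_jq_j=a_i,\qquad 0\le q_j\le2s_j^{2k},\qquad q_j\le\frac{a_i}{b_i}\le1+\frac{2\gamma}{a_i}.
\end{equation}
For $s\in[0,1]$ we have $1-s^{2k}=(1-s)(1+s+\dots+s^{2k-1})\ge2ks^{2k}(1-s)$. Together with \eqref{eq:mass} and $2\rho\le r\gamma$, this gives
\begin{equation}\label{eq:V}
V:=\sum_jp_jq_j(1-s_j)\le\frac1k\Big(\sum_jp_j-\sum_ib_i\Big)
\le\frac{2\rho+r\gamma}{k}\le\frac{2r\gamma}{K_2}=24\,rK_2^{-1/4}\rho .
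\end{equation}

\medskip\noindent\textbf{Step 3: correlation with the gradient.}
For $j\in T_i$ we have $\sgn(v_j^\top x)z_j^\top x=|v_j^\top x|-q_j|u_i^\top x|+q_jg_j(x)$. By the equality in \eqref{eq:q},
\[
\sum_jp_j\sgn(v_j^\top x)\,z_j^\top x=R(x)+\sum_jp_jq_jg_j(x).
\]
Multiply by $R(x)$ and take expectations. By \eqref{eq:onesided}, \eqref{eq:V} and the choice of $K_2$,
\[
\sum_jp_j\,G_j^\top z_j\ \ge\ \rho^2-36\,rK_1^{3/4}\rho\,V
\ \ge\ \rho^2\big(1-864\,r^2K_1^{3/4}K_2^{-1/4}\big)=\frac{\rho^2}{2}=L .
\]

\medskip\noindent\textbf{Step 4: length of the direction.}
We have $\norm{z_j}^2=1-2q_j+q_j^2+2q_j(1-s_j)$, and \eqref{eq:q} gives $\sum_{j\in T_i}p_jq_j^2\le a_i+2\gamma$. Hence, by \eqref{eq:mass} and \eqref{eq:V},
\[
\sum_jp_j\norm{z_j}^2\le\sum_jp_j-\sum_ia_i+2r\gamma+2V\le2\rho+2r\gamma+4r\gamma\le7r\gamma .
\]
The second claim of the lemma now follows from \eqref{eq:gamma}.
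\end{proof}

\subsection{Proof of Lemma~\ref{lem:wedge}}

\begin{proof}
Write $g=g_{u,v}$. If $u=v$ then $g=0$. Otherwise let $y$ be the projection of $x$ onto the plane spanned by $u$ and $v$. Since $x-y$ is independent of $y$, we have $\E[|e^\top x|\mid y]\le\norm{e}(\norm{y}+1)$. Also $g(x)=\norm{y}g(\bar y)$, and $\norm{y}$ is independent of $\bar y$. Therefore
\[
\E\big[g(x)|e^\top x|\big]\le\norm{e}\left(\frac{\E\norm{y}^2}{\E\norm{y}}+1\right)\E[g]\le3\norm{e}\,\E[g],
\]
because $\E\norm{y}^2=2$ and $\E\norm{y}=\sqrt{\pi/2}$. Finally $\E[\sgn(v^\top x)x]=\sqrt{2/\pi}\,v$, so $\E[g]=\sqrt{2/\pi}\,(1-u^\top v)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
Integrating the binomial series of $\kappa''(s)=\frac2\pi(1-s^2)^{-1/2}$ twice gives $\kappa(s)=\sum_{k\ge0}c_ks^{2k}$, where $c_0=2/\pi$ and
\[
c_k=\frac2\pi\cdot\frac{4^{1-k}\binom{2k-2}{k-1}}{2k(2k-1)}\ge\frac{k^{-5/2}}{4\pi}\qquad(k\ge1).
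\]
Here we used $4^{-n}\binom{2n}{n}\ge1/(2\sqrt{n+1})$. The expansion extends to $s=\pm1$ by monotone convergence. Expanding $\E[R^2]$ with \eqref{eq:kernel} and $(u^\top v)^{2k}=\langle u^{\otimes2k},v^{\otimes2k}\rangle$, we obtain the tensor form of the loss \citep{ge2018learning}:
\begin{equation}\label{eq:tensor}
\rho^2=\sum_{k\ge0}c_k\norm{D_k}_F^2,\qquad D_k=\sum_jp_jv_j^{\otimes2k}-\sum_la_lu_l^{\otimes2k}.
\end{equation}
This identity holds for every $W$. Since $\lceil K\rceil\le2K$,
\[
\sum_{k\ge K}c_k\ge\frac1{4\pi}\int_{2K}^\infty y^{-5/2}\,\mathrm dy>\frac{K^{-3/2}}{64}.
\]
Hence some integer $k\ge K$ has $\norm{D_k}_F\le8K^{3/4}\rho$.

Fix this $k$ and any $i$. Contracting $D_k$ against the unit vector $u_i$ in $2k-1$ modes does not increase its norm, so
\[
\Big\|\sum_jp_j(u_i^\top v_j)^{2k-1}v_j-\sum_la_l(u_i^\top u_l)^{2k-1}u_l\Big\|\le8K^{3/4}\rho .
\]
The terms with $j\in T_i$ and with $l=i$ form the vector in the lemma. Every other neuron makes an angle of at least $\Delta/2$ with $u_i$. For teachers this is Assumption~\ref{as:sep}, and for $j\in T_l$ with $l\ne i$ we have $\Delta\le\angle(u_i,v_j)+\angle(v_j,u_l)\le2\angle(u_i,v_j)$. By \eqref{eq:mass}, these neurons have total mass at most $2B+2\rho\le4B$. As $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, their contribution has norm at most
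\[
4B\cos^{2k-1}(\Delta/2)\le4Be^{-K_1\Delta^2/8}=4\rho\le4K^{3/4}\rho.\qedhere
\]
\end{proof}

\section{Proof of Local Convergence (Theorem~\ref{thm:main})}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Let $u,v$ be unit vectors and $\phi=\arcsin(u^\top v)$. Differentiating $\E[|u^\top x||w^\top x|]=\norm{w}\kappa(u^\top\bar w)$ at $w=v$ gives $\E[|u^\top x|\sgn(v^\top x)x]=\frac2\pi(\phi\,u+v\cos\phi)$. Define
\[
\Gamma(v,u)=\frac2\pi(I+vv^\top)(\phi\,u+v\cos\phi),\qquad P(w,y)=\norm{w}\norm{y}\,\Gamma(\bar w,\bar y),
\]
with $P(w,y)=0$ if $w=0$ or $y=0$. Then \eqref{eq:grad} becomes
\[
\nabla_{w_j}L(W)=\sum_{l=1}^mP(w_j,\norm{w_l}w_l)-\sum_{i=1}^rP(w_j,w_i^*).
\]
Since $\pi/2-\phi$ is the spherical distance between $u$ and $v$, the angle $\phi$ is $\frac\pi2$-Lipschitz in each of them. So $\Gamma$ is bounded and Lipschitz in each argument, with absolute constants. Together with $\norm{w}\norm{\bar w-\bar w'}\le2\norm{w-w'}$, this gives an absolute constant $C_1$ such that
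\[
\norm{P(w,y)-P(w',y')}\le C_1\big(\norm{y}\norm{w-w'}+\norm{w'}\norm{y-y'}\big).
\]
(Change one argument at a time. If its old or new value is zero, boundedness of $\Gamma$ suffices.) We also have $\big\|\norm{w}w-\norm{w'}w'\big\|\le(\norm{w}+\norm{w'})\norm{w-w'}$. Summing over $l$ and $i$ and using Cauchy--Schwarz,
\begin{align*}
\norm{\nabla_{w_j}L(W)-\nabla_{w_j}L(W')}\le{}&C_1\big(\norm{W}_F^2+B\big)\norm{w_j-w_j'}\\
&+C_1\norm{w_j'}\big(\norm{W}_F+\norm{W'}_F\big)\norm{W-W'}_F .
\end{align*}
For $\norm{W}_F,\norm{W'}_F\le3\sqrt B$, taking the $\ell_2$ norm over $j$ proves the lemma with $C=28C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $C$ from Lemma~\ref{lem:smooth} and write $L_t=L(W^{(t)})$. Suppose $L_t\le\epsilon_0$. Then $\|W^{(t)}\|_F^2\le2B$ by \eqref{eq:mass}. Since $\nabla L(0)=0$ and $\eta CB\le1$, Lemma~\ref{lem:smooth} shows that the step has length at most $\|W^{(t)}\|_F$. The segment from $W^{(t)}$ to $W^{(t+1)}$ therefore lies in the ball of radius $2\sqrt{2B}<3\sqrt B$, where the gradient is $CB$-Lipschitz. The standard descent inequality and Theorem~\ref{thm:grad} give
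\begin{equation}\label{eq:decrease}
L_t-L_{t+1}\ge\frac\eta2\big\|\nabla L(W^{(t)})\big\|_F^2\ge\frac{\eta L_t^2}{2rw_{\min}}.
\end{equation}
By induction, $L_t\le\epsilon_0$ and \eqref{eq:decrease} hold for all $t$. If the loss reaches zero, the gradient vanishes and the iterates stay fixed. As long as $L_{t+1}>0$,
\[
\frac1{L_{t+1}}-\frac1{L_t}\ge\frac{L_t-L_{t+1}}{L_t^2}\ge\frac{\eta}{2rw_{\min}} .
\]
Thus $L_T\le2rw_{\min}/(\eta T)$ for all $T\ge1$, which is the first conclusion.

For the second we use \L{}ojasiewicz's finite-length argument \citep[see][]{absil2005convergence}. If $L_t>0$, then concavity of $y\mapsto y^{1/8}$, the first inequality in \eqref{eq:decrease} and Theorem~\ref{thm:grad} give
\[
L_t^{1/8}-L_{t+1}^{1/8}\ge\frac{L_t-L_{t+1}}{8L_t^{7/8}}\ge\frac{\epsilon_0^{1/8}}{16\sqrt{rw_{\min}}}\big\|W^{(t+1)}-W^{(t)}\big\|_F .
\]
The left side telescopes, so $W^{(t)}$ converges to a point $W$, and $L(W)=0$ by continuity. At this point every $D_k$ in \eqref{eq:tensor} vanishes. For a nonzero neuron $w_j$, the equation $\langle D_k,v_j^{\otimes2k}\rangle=0$ gives
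\[
0<p_j\le\sum_lp_l(v_l^\top v_j)^{2k}=\sum_ia_i(u_i^\top v_j)^{2k}\qquad\text{for all }k\ge1 .
\]
Letting $k\to\infty$ shows that $v_j=\pm u_i$ for some $i$.
\end{proof}

\end{document}
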